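# When Every Cell Schedules Optimally: A Dynkin-Diagram Classification for Federated Learning in Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehi and Hossain derived the scheduling policy that optimizes the convergence bound of federated learning over an unreliable uplink. The policy favors devices with weak links, whose transmissions can in turn weaken the links of other cells. We ask what happens when every base station uses it. We find, for every interference graph, the exact coupling strength up to which the resulting equilibrium is always unique. Uniqueness holds at all coupling strengths exactly when the graph is a Dynkin or an extended Dynkin diagram. The loss against coordinated scheduling is polynomially bounded exactly when the graph is a Dynkin diagram, and the sharp exponents are the coefficients of the sum of its positive roots. With only three cells, the optimal policy can be worse than uniform sampling in every cell by an arbitrarily large factor. Finally, at the radio parameters used by Salehi and Hossain, a Poisson cellular network with equal weights almost surely has a continuum of equilibria.

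## I. Introduction

### A. Motivation

In the federated learning (FL) system of Salehi and Hossain [1], each base station (BS) trains a model on the devices of its own cell. Device $k$ has weight $p_k$, is sampled for a resource block with probability $q_k$, and delivers its update with probability $U_k$. Their convergence bound depends on the schedule through $\sum_k p_k/(q_kU_k)$. This sum is smallest when $q_k\propto\sqrt{p_k/U_k}$.

That optimization takes $U_k$ as given. However, the interferers that determine $U_k$ are the devices scheduled by the other BSs, which are solving the same problem. Suppose that one BS gives more blocks to a device at its cell edge. The edge devices of its neighbors then fail more often, so the neighbors give them more blocks, and the interference comes back.

This raises two questions. *Is the optimal policy still well defined when every cell uses it? If it is, is it still good?*

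### B. Related Works

Channel-aware scheduling for FL is studied in [1], [2], and unknown or time-varying participation in [3], [4]. In these works the link statistics do not react to the schedule. Multi-cell FL is treated in [5] as a cooperative design problem for analog aggregation. We know of no earlier study of the equilibria of the policy of [1].

The closest results in wireless networks are the spectral-radius conditions that are sufficient for uniqueness in water-filling games [6]. Random access games between networks appear in [7], and the bistability of Aloha is classical [8]. These works have different strategies and costs, and they do not cover the present problem.

Several of our tools are known. The contraction of the Hilbert metric is due to Birkhoff [9]. Its sharp nonlinear form appears in [10] and, for belief propagation, in [11]. Mooij and Kappen [12] combine such contractions with a spectral radius. Graphs of spectral radius at most two were classified by Smith [13]. A limiting case of our equations is the constant Y-system of mathematical physics [14], which has a unique positive solution when the spectral radius is below two [15]. Our results cover any number of devices, gains, and transmission attempts. They include the critical case, matching converses, and the efficiency loss.

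### C. Contributions and Organization

- We give a spectral condition under which repeated use of the optimal policy converges to a unique equilibrium. The resulting threshold is exact on every graph (Theorem 1).
- We find the exact fraction of resource blocks that must be left idle to guarantee uniqueness (Corollary 2).
- We determine the worst-case loss against coordinated scheduling. It is polynomial, with explicit sharp exponents, on Dynkin diagrams, and unbounded on every other connected graph (Theorem 2).
- Under an explicit condition on the weights, we prove that the Poisson network of [1] almost surely has a continuum of equilibria, with unbounded cost ratios (Theorem 3).

Section II sets up the model. Section III treats uniqueness and convergence. Section IV treats efficiency and Poisson networks. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

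**Table I: Main Notation**

| Notation | Description |
|---|---|
| $\mathcal N_c$, $q_c$ | Devices and schedule of cell $c$ |
| $p_k$, $U_k$ | Weight and success probability of device $k$ |
| $\theta$, $\ell$, $\kappa$ | SINR threshold, number of attempts, load |
| $H_c$, $R_c$ | Cost and optimal schedule of cell $c$ |
| $\beta_{cd}$ | Coupling from cell $d$ to cell $c$ |
| $A$, $\rho$, $\Delta$ | Adjacency matrix, spectral radius, and maximum degree of a graph $G$ |

## II. System Model, Assumptions, and Scheduling Equilibrium

### A. Network Model

There are finitely many cells, except in Section IV-B. Cell $c$ has a finite set $\mathcal N_c$ of devices, with positive weights $p_k$ that sum to one. Let $s_k\ge0$ be the reciprocal of the mean gain from device $k$ to its own BS. Let $g_{jc}\ge0$ be the mean gain from a device $j$ of another cell to BS $c$.

The *planar model* of [1] has BSs at points $b_c$ and devices at points $y_k$ of their Voronoi cells, with
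$$s_k=\|y_k-b_c\|^{\alpha},\qquad g_{jc}=\|y_j-b_c\|^{-\alpha}.$$
General gains also allow for shadowing and blockage.

Throughout, $G$ is a connected simple graph on the cells, and $d\sim c$ denotes adjacency. A *network on $G$* is one in which the gains between distinct nonadjacent cells vanish. Every network is a network on the complete graph.

### B. Interference and Success Probability

A *profile* $q$ assigns a probability vector $q_c=(q_k)_{k\in\mathcal N_c}$ to each cell. On each of $M$ resource blocks, BS $d$ independently selects $J_d=j$ with probability $\kappa q_j$. With probability $1-\kappa$ it leaves the block idle, written $J_d=\varnothing$. Here $0<\kappa\le1$, and $\kappa=1$ is Scheme II of [1].

The selected devices make $\ell$ attempts under independent Rayleigh fading. An update is delivered if the signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$ in some attempt. With noise power $\sigma^2$ and $k\in\mathcal N_c$, put
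$$a_{kj}=\frac1{1+\theta s_kg_{jc}},\qquad a_{k\varnothing}=1,\qquad \nu_k=e^{-\theta\sigma^2s_k},\qquad f(t)=1-(1-t)^\ell .$$
Averaging over the fading gives
$$U_k(q)=\mathbb E\,f\Big(\nu_k\prod_{d\ne c}a_{kJ_d}\Big).\tag{1}$$
This is [1, (A.1)] for fixed positions, before the interferers are approximated by a Poisson process. The function $f$ is increasing and concave on $[0,1]$, and
$$f(at)\ge af(t)\quad(0\le a\le1),\qquad t\le f(t)\le\ell t,\qquad \lim_{t\to0}\frac{f(t)}{\ell t}=1.\tag{2}$$

The *coupling* from cell $d$ to cell $c\neq d$ is
$$\beta_{cd}=\kappa\max_{k\in\mathcal N_c,\ j\in\mathcal N_d}(1-a_{kj})\in[0,\kappa),$$
and $\beta_{cc}=0$. It bounds the probability that cell $d$ alone destroys an attempt in cell $c$. In statements about all networks, $\ell$ and $\kappa$ are fixed, while the devices, weights, gains, $\theta$, and $\sigma^2$ vary.

### C. Federated Learning and the Scheduling Policy

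The *cost* of cell $c$ is
$$H_c(q)=\sum_{k\in\mathcal N_c}\frac{p_k}{q_kU_k(q)}.$$
The convergence bound of [1, Theorem 1] depends on the schedule only through $B=(H_c/\kappa-1)/M$, and it increases with $B$. For $k\in\mathcal N_c$, the probability $U_k$ does not depend on $q_c$. By the Cauchy–Schwarz inequality, the unique optimal schedule $R_c(q)$ therefore has entries
$$R_k(q)=\frac{\sqrt{p_k/U_k(q)}}{\sum_{i\in\mathcal N_c}\sqrt{p_i/U_i(q)}}.$$
An *equilibrium* is a profile with $R(q)=q$. At an equilibrium,
$$H_c=\Big(\sum_{k\in\mathcal N_c}\sqrt{p_k/U_k}\Big)^2,\qquad q_k^2=\frac{p_k}{U_kH_c}.\tag{3}$$

For positive vectors, we use half of the Hilbert distance,
$$\operatorname{dist}(x,y)=\frac12\max_{i,j}\log\frac{x_iy_j}{x_jy_i}.$$
For $0\le\beta<1$ and $w=\sqrt{1-\beta}$, define
$$\varphi_\beta(z)=\log\frac{w+e^z}{1+we^z},\qquad \tau(\beta)=\frac{1-w}{1+w}.$$
The function $\varphi_\beta$ is odd, with derivative $(1-w^2)/(1+w^2+2w\cosh z)$. Hence it is nondecreasing, and
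$$\varphi_\beta'(0)=\tau(\beta),\qquad \varphi_\beta(z)<\tau(\beta)z\quad\text{for }\beta,z>0.\tag{4}$$

**Lemma 1.** *For all profiles $q,q'$ with positive entries,*
$$\operatorname{dist}\big(R_c(q),R_c(q')\big)\le\frac12\sum_{d\ne c}\varphi_{\beta_{cd}}\big(\operatorname{dist}(q_d,q_d')\big).$$

*Proof:* See Appendix A.

### D. A Test Network

The *test network on $G$* has two devices in each cell.

- The *center device* has $s=0$ and causes no interference, so it always succeeds.
- The *edge device* has $s=1$. Its gain is one at adjacent BSs and zero at nonadjacent BSs.

The coupling between adjacent cells is $\beta=\kappa\theta/(1+\theta)$, and the edge noise factor is $\nu=e^{-\theta\sigma^2}$. Any $\beta\in(0,\kappa)$ and $\nu\in(0,1]$ can be obtained.

In cell $c$, let $\xi_c=p_{\rm edge}/p_{\rm center}$ and $Y_c=q_{\rm edge}/q_{\rm center}$. For the edge device $k$ of cell $c$ and $d\sim c$, we have $\mathbb E\,a_{kJ_d}=1-\beta Y_d/(1+Y_d)$. By (1) and (2), the odds $\tilde Y_c$ of the optimal schedule satisfy
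$$\tilde Y_c^2=\frac{\xi_c}{\ell\nu\,\varepsilon_c(q)}\prod_{d\sim c}\frac{1+Y_d}{1+(1-\beta)Y_d},\qquad \frac{f(\nu)}{\ell\nu}\le\varepsilon_c(q)\le1.\tag{5}$$
For $\ell=\kappa=1$, $\xi_c=\nu$, and $\beta\to1$, the equilibrium equations become $Y_c^2=\prod_{d\sim c}(1+Y_d)$. This is the constant Y-system of $G$. The exponent two comes from the square root in the scheduling policy, and it is the reason that Dynkin diagrams appear.

## III. Convergence Analysis of the Scheduling Policy

### A. Uniqueness Threshold

In *repeated rescheduling*, at each step some set of cells replace their schedules by $R_c(q)$. The order is arbitrary, provided that every cell updates infinitely often.

**Theorem 1.**

*(i) Every finite network has an equilibrium. If the matrix $\mathbf T=[\tau(\beta_{cd})]$ has spectral radius at most $2$, the equilibrium is unique, and repeated rescheduling converges to it from every initial profile.*

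*(ii) Let $0<\beta<\kappa$. Every network on $G$ with couplings at most $\beta$ has a unique equilibrium if and only if*
$$\rho\le2\qquad\text{or}\qquad \beta\le\frac{8\rho}{(\rho+2)^2}.\tag{6}$$

*Proof:* See Appendix B.

By Smith's theorem [13], a connected graph has $\rho<2$ exactly when it is a *Dynkin diagram* $A_n$, $D_n$, $E_6$, $E_7$, or $E_8$. It has $\rho=2$ exactly when it is an *extended Dynkin diagram* $\tilde A_n$, $\tilde D_n$, $\tilde E_6$, $\tilde E_7$, or $\tilde E_8$. The graphs $A_n$ are the paths, and the graphs $\tilde A_n$ are the cycles. Since $8\rho/(\rho+2)^2<1$ for $\rho>2$, we obtain the following.

**Corollary 1.** *For $\kappa=1$, every network on $G$ has a unique equilibrium if and only if $G$ is a Dynkin or an extended Dynkin diagram. In particular, the equilibrium is unique whenever there are at most three cells.*

### B. Idle Resource Blocks

Letting $\beta$ range over $(0,\kappa)$ in (6) gives the load at which uniqueness is restored.

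**Corollary 2.** *If $\rho>2$, every network on $G$ has a unique equilibrium if and only if the idle fraction satisfies*
$$1-\kappa\ge\Big(\frac{\rho-2}{\rho+2}\Big)^2.$$

For hexagonal cells that interfere only with their neighbors, $\rho\le6$, and $\rho\to6$ on large patches. Leaving one block in four idle thus guarantees uniqueness for all gains. No smaller fraction does so for all patches.

## IV. Further Analysis and Comparison

In this section $\kappa=1$.

### A. Comparison with Coordinated Scheduling

Normalize the cost as $\Lambda_c=H_c/\min_{k\in\mathcal N_c}p_k$. With $N$ equally weighted devices, $\Lambda_c=NH_c$.

Call a network *$L$-feasible* if some profile has $\Lambda_d\le L$ in every cell $d$. Let $W_c(L)$ be the supremum of $\Lambda_c$ over all equilibria of all $L$-feasible networks on $G$. Thus $W_c(L)$ measures how badly cell $c$ can do when coordination could have served every cell at cost $L$.

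For a Dynkin diagram, let $C=2I-A$ be its Cartan matrix, and put $m=2C^{-1}\mathbf 1$. The entries $m_c$ are the coefficients of the sum of the positive roots in the basis of simple roots.

**Theorem 2.** *Let $L>L_0:=4^{\Delta+1}\ell$.*

*(i) If $G$ is a Dynkin diagram, then for every cell $c$,*
$$(L/L_0)^{m_c}\le W_c(L)\le L^{m_c}.$$

*(ii) If $G$ is not a Dynkin diagram, then $W_c(L)=\infty$ for every $c$. More precisely, there are networks on $G$ in which uniform sampling has $\Lambda_c\le L$ in all cells, while every equilibrium has arbitrarily large cost in all cells.*

*(iii) Let $G$ be a Dynkin diagram on the cells of an arbitrary network, and put $\Omega_d=\prod_{e\not\sim d}(1-\beta_{de})^{-1}$. Every equilibrium $q^*$ and every profile $q$ satisfy*
$$\Lambda_c(q^*)\le\prod_d\big(\Omega_d\Lambda_d(q)\big)^{2(C^{-1})_{cd}}.$$

*Proof:* See Appendix C.

Part (iii) shows that the upper bound tolerates weak interference outside $G$. Table II collects the three regimes.

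**Table II: Worst-Case Behavior at Full Load**

| Interference graph | Smallest example with interference | Equilibrium | Worst equilibrium cost |
|---|---|---|---|
| Dynkin, $\rho<2$ | Two cells | Always unique | $\Theta(L^{m_c})$ |
| Extended Dynkin, $\rho=2$ | Three cells | Always unique | Unbounded |
| Other, $\rho>2$ | Four cells | Not always unique | Unbounded |

### B. Poisson Networks

We now take the infinite planar network of [1], with $\alpha>2$. The BSs form a homogeneous Poisson point process, and each Voronoi cell contains $N\ge2$ independent uniform devices. The $k$-th nearest device has weight $p_k$. The weight vectors may be deterministic, or i.i.d. across cells and independent of the positions.

**Theorem 3.** *Suppose that a cell has, with positive probability, a given weight vector $p$ satisfying*
$$Q:=\sum_{k<N}\sqrt{p_k/p_N}>e^{4(1+\theta)^2}.\tag{7}$$
*Then, for every BS intensity, noise power, and $\ell$, the network almost surely has a continuum of equilibria. Two of them, $q^+$ and $q^-$, satisfy*
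$$\sup_c\frac{H_c(q^+)}{H_c(q^-)}=\infty.$$

*Proof:* See Appendix D.

The experiments of [1] use $N=100$ and $\theta=-15$ dB. The right side of (7) is then below $71$, and equal weights give $Q=99$. If the weights are proportional to i.i.d. positive integer dataset sizes with unbounded support, the hypothesis holds for all $N\ge2$ and all $\theta$.

## V. Examples and Discussion

**Three cells.** Take the test network on a triangle, with $\ell=\kappa=1$, equal weights, and $\nu=1/4$. Uniform sampling gives $U_{\rm edge}\ge1/16$, so $H_c\le17$. The equilibrium is unique and hence symmetric. Equation (5) gives $Y^2=(1+\theta)(Y+2)$, so $Y>1+\theta$ and
$$H_c=\frac{(1+Y)^2}{2}>\frac{(2+\theta)^2}{2}.$$
At $\theta=20$ dB, the cost exceeds $5000$ in every cell.

**Cells along a road.** On a path of $n$ cells, $m_c=c(n+1-c)$. With two cells, the optimal policy can square the normalized cost. With five cells, it can raise the cost of the middle cell to the ninth power. Closing the path into a ring removes every bound.

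**The loss affects learning itself.** At an equilibrium of an equally weighted test network with $\kappa=1$, a block delivers the edge device's update with probability $1/(Y_c(1+Y_c))\le2/\Lambda_c$. With probability at least $1/2$, BS $c$ therefore hears nothing from half of its data during the first $\lfloor\Lambda_c/(4M)\rfloor$ rounds. This is true whatever averaging rule it uses.

**Planar realizations.** Place $n\in\{2,3,4\}$ BSs at equal spacing on the unit circle. Put each center device at its BS and each edge device at the origin. The cross gains of the center devices are at most $2^{-\alpha/2}$, so the network tends to the test network on the complete graph as $\alpha\to\infty$. The strict inclusions in Appendix B persist for large $\alpha$, and limits of equilibria are equilibria. All three rows of Table II thus occur in the planar model when $\alpha$ is unrestricted. We do not claim the lower bounds of Theorems 1 and 2 at a fixed $\alpha$. Theorem 3 does hold at every fixed $\alpha>2$.

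**Regular and random layouts.** Consider a finite set of hexagonal cells with unit BS spacing, $\alpha=4$, and all interference retained. Here $s_k\le1/9$ and $g_{jc}\le16\|b_d-b_c\|^{-4}$ for $j\in\mathcal N_d$. Moreover, $\tau(\beta_{cd})\le\frac14\theta\max s_kg_{jc}$. The row sums of $\mathbf T$ are therefore at most
$$\frac{4\theta}{9}\sum_{i\ge1}6i\Big(\frac{\sqrt3\,i}{2}\Big)^{-4}<6\theta.$$
The equilibrium is unique for $\theta\le1/3$, which includes $-15$ dB. The Poisson network behaves differently because it contains rare clusters of BSs. Theorem 3 does not assert a large effect on a typical cell.

## VI. Conclusion

A schedule that is optimal for one cell need not remain well defined or efficient when all cells adopt it. For the policy of [1], both properties are governed by whether the spectral radius of the interference graph is below, equal to, or above two. We have determined the exact uniqueness threshold, the idle fraction that restores uniqueness, and the sharp exponents of the efficiency loss. In Poisson networks, multiple equilibria occur almost surely even at low SINR thresholds.

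## Appendix A: Proof of Lemma 1

Fix $d\ne c$ and the schedules of all cells other than $d$. For $k\in\mathcal N_c$, put $Z_k=\nu_k\prod_{e\ne c,d}a_{kJ_e}$. Then
$$U_k=\sum_{j\in\mathcal N_d}K_{kj}q_j,\qquad K_{kj}=(1-\kappa)\,\mathbb Ef(Z_k)+\kappa\,\mathbb Ef(a_{kj}Z_k).\tag{A.1}$$
By (2),
$$(1-\beta_{cd})\,\mathbb Ef(Z_k)\le K_{kj}\le\mathbb Ef(Z_k).\tag{A.2}$$
If $g_{jc}\ge g_{j'c}$, then $K_{kj}\le K_{kj'}$ for every $k$, so $K_{kj}/K_{kj'}\in[1-\beta_{cd},1]$ for every $k$. Hence, for all indices,
$$\frac{K_{kj}K_{k'j'}}{K_{kj'}K_{k'j}}\le\frac1{1-\beta_{cd}}.\tag{A.3}$$

For positive vectors $x,y$, this implies
$$\operatorname{dist}(Kx,Ky)\le\varphi_{\beta_{cd}}(\operatorname{dist}(x,y)).\tag{A.4}$$
Inequality (A.4) is a form of [10, Theorem 2.6]. We include a short proof.

Fix $k,k'$, and draw $J$ with probabilities proportional to $K_{k'j}y_j$. Put $X_1=x_J/y_J$ and $X_2=K_{kJ}/K_{k'J}$. Then
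$$\frac{(Kx)_k(Ky)_{k'}}{(Kx)_{k'}(Ky)_k}=\frac{\mathbb E[X_1X_2]}{\mathbb EX_1\,\mathbb EX_2}.$$
After rescaling, $X_i\in[1,S_i]$, where $S_1=e^{2\operatorname{dist}(x,y)}$ and, by (A.3), $S_2=1/(1-\beta_{cd})$. Write $X_i=1+(S_i-1)\zeta_i$ with $\zeta_i\in[0,1]$, and let $u=\min_i\mathbb E\zeta_i$. Since $\mathbb E[\zeta_1\zeta_2]\le u$,
$$\operatorname{Cov}(X_1,X_2)\le(S_1-1)(S_2-1)\,u(1-u).$$
The Cauchy–Schwarz inequality gives
$$\mathbb EX_1\,\mathbb EX_2\ge(1-u+S_1u)(1-u+S_2u)\ge u(1-u)\big(\sqrt{S_1}+\sqrt{S_2}\big)^2.$$
Therefore
$$\frac{\mathbb E[X_1X_2]}{\mathbb EX_1\,\mathbb EX_2}\le1+\frac{(S_1-1)(S_2-1)}{(\sqrt{S_1}+\sqrt{S_2})^2}=\Big(\frac{1+\sqrt{S_1S_2}}{\sqrt{S_1}+\sqrt{S_2}}\Big)^2=e^{2\varphi_{\beta_{cd}}(\operatorname{dist}(x,y))}.$$
This proves (A.4).

The distance between $R_c(q)$ and $R_c(q')$ is half the distance between $(U_k(q))_{k\in\mathcal N_c}$ and $(U_k(q'))_{k\in\mathcal N_c}$. Change $q$ into $q'$ one cell at a time, and apply (A.4) and the triangle inequality. ∎

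## Appendix B: Proof of Theorem 1

*Part (i).* Each $U_k$ is continuous and positive on the compact set of profiles. Hence $R$ is continuous, and its entries are bounded away from zero. Brouwer's theorem gives an equilibrium $q^*$.

Let $q(t)$ be generated by repeated rescheduling, and put
$$\delta_c=\limsup_{t\to\infty}\operatorname{dist}(q_c(t),q_c^*)<\infty.$$
The time of the latest update of each cell tends to infinity. Lemma 1 therefore gives
$$\delta_c\le\frac12\sum_d\varphi_{\beta_{cd}}(\delta_d).$$
If $\delta_c>0$, some term on the right is positive, and (4) yields $2\delta_c<(\mathbf T\delta)_c$.

If $\delta\ne0$, it follows that $\mathbf T\delta\ge(2+\epsilon)\delta$ for some $\epsilon>0$. Iterating this inequality shows that the spectral radius of $\mathbf T$ exceeds $2$, contrary to the hypothesis. Thus $\delta=0$ and $q(t)\to q^*$. Starting from any other equilibrium proves uniqueness.

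*Part (ii).* Put $w=\sqrt{1-\beta}$. The inequality $\rho\,\tau(\beta)\le2$ is equivalent to $w\ge(\rho-2)/(\rho+2)$, and hence to (6). Since $\mathbf T\le\tau(\beta)A$ entrywise, sufficiency follows from part (i).

Suppose that $\rho\,\tau(\beta)>2$. Take the test network with $\xi_c=\ell\nu\,w^{\deg c-2}$, and put $z_c=\log(wY_c)$. Since
$$\frac{1+Y_d}{1+w^2Y_d}=\frac{e^{\varphi_\beta(z_d)}}{w},$$
equation (5) becomes
$$\tilde z_c=\frac12\sum_{d\sim c}\varphi_\beta(z_d)-\frac12\log\varepsilon_c(q).$$
Let $v$ be a positive vector with $Av=\rho v$. By (4), for small $\eta>0$,
$$\frac12\sum_{d\sim c}\varphi_\beta(\eta v_d)>\eta v_c\qquad\text{for all }c.$$
Fix such an $\eta$. As $\nu\to0$, we have $\log\varepsilon_c(q)\to0$ uniformly in $q$. Since $\varphi_\beta$ is odd and increasing, for small $\nu$ the map $R$ sends $\{z\ge\eta v\}$ into $\{z>\eta v\}$, and $\{z\le-\eta v\}$ into $\{z<-\eta v\}$. With infinite values of $z_c$ allowed, the two starting sets are disjoint compact boxes of profiles. By Brouwer's theorem, each contains an equilibrium. ∎

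## Appendix C: Proof of Theorem 2

*Upper bounds.* Write $\Lambda_d^*=\Lambda_d(q^*)$. By (3) and $U_j\le1$, every $j\in\mathcal N_d$ satisfies
$$q_j^*\ge(\Lambda_d^*)^{-1/2}\ge(\Lambda_d^*)^{-1/2}q_j.$$
Fix $k\in\mathcal N_c$, and replace the schedules $q_d$ by $q_d^*$ one at a time for $d\ne c$.

- If $d\sim c$, the replacement multiplies $U_k$ by at least $(\Lambda_d^*)^{-1/2}$, by (A.1).
- If $d\not\sim c$, it multiplies $U_k$ by at least $1-\beta_{cd}$, by (A.2).

Against the equilibrium schedules of the other cells, $q_c^*$ is at least as good as $q_c$. Hence
$$\Lambda_c^*\le\Omega_c\Lambda_c(q)\prod_{d\sim c}\sqrt{\Lambda_d^*}.$$
In vector form, $(I-A/2)\log\Lambda^*\le\log(\Omega\Lambda(q))$. For $\rho<2$, the matrix
$$(I-A/2)^{-1}=2C^{-1}=\sum_{i\ge0}(A/2)^i$$
has nonnegative entries. Multiplying by it proves (iii). For a network on $G$, all $\Omega_d$ equal one, which gives the upper bound in (i).

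*Lower bounds.* Take the test network with equal weights and $\nu=2^{\Delta+2}/L<1$. Under uniform sampling, (2) gives $U_{\rm edge}\ge\nu2^{-\Delta}$. Thus
$$\Lambda_c=2+\frac{2}{U_{\rm edge}}<L$$
in every cell, whatever the value of $\beta$.

At any equilibrium, $Y_c^2=1/U_{\rm edge}\ge1$ and $\Lambda_c=(1+Y_c)^2$. Put $u_c=\log Y_c\ge0$ and $\Gamma=-\log(1-\beta)$. We have
$$\frac{1+Y}{1+e^{-\Gamma}Y}\ge\frac12\min\{Y,e^\Gamma\}.$$
Since $\ell\nu2^\Delta=L_0/L$, equation (5) gives
$$2u_c\ge\log(L/L_0)+\sum_{d\sim c}\min\{u_d,\Gamma\}.\tag{C.1}$$

Suppose that $\rho<2$. Choose $\beta$ so that $\Gamma\ge\max_cm_c\log L$. By the upper bound already proved, $u_c\le\Gamma$ for all $c$. Then (C.1) reads $Cu\ge\log(L/L_0)\mathbf 1$. Multiplying by $2C^{-1}$ gives $\Lambda_c\ge e^{2u_c}\ge(L/L_0)^{m_c}$, which completes (i).

Suppose that $\rho\ge2$. If $u_c\le\Gamma$ for all $c$, multiply (C.1) by a positive eigenvector $v$ of $A$. This gives $(2-\rho)v^{\mathsf T}u>0$, which is impossible. Hence some cell has $u_c>\Gamma$. All terms in (C.1) are nonnegative, so by induction every cell $d$ at graph distance $i$ from it has $u_d\ge2^{-i}\Gamma$. Letting $\beta\to1$ proves (ii). ∎

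## Appendix D: Proof of Theorem 3

We construct a finite configuration with two invariant sets of profiles, and then find copies of it in the Poisson network.

Identify the plane with $\mathbb C$. For $t>0$ and $n>t$, the *$n$-ring* has BSs $b_c=e^{2\pi ic/n}$, no noise, and weight vector $p$ in every cell. In cell $c$, device $N$ is at the origin. The other devices are at $(2-h)b_c$, where $h=t/n$, so device $N$ is the farthest from its BS. Let $x_c$ be its scheduling probability, and let $\tilde x_c$ be that probability under $R_c$. Write $\operatorname{logit}x=\log\frac{x}{1-x}$.

**Lemma 2.** *Under (7), there are $t,\epsilon,\mu>0$ and $0<x_-<x_+<1$ such that the following hold for all large $n$. Put*
$$\mathcal S^-=\{q:x_c\le x_-\ \forall c\},\qquad \mathcal S^+=\{q:x_c\ge x_+\ \forall c\}.$$

*(a) For every $c$, $\operatorname{logit}\tilde x_c\le\operatorname{logit}x_--\epsilon$ on $\mathcal S^-$, and $\operatorname{logit}\tilde x_c\ge\operatorname{logit}x_++\epsilon$ on $\mathcal S^+$.*

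*(b) For every device $k$ and all $q^\pm\in\mathcal S^\pm$, we have $U_k(q^-)\ge e^{\mu n}U_k(q^+)$.*

*Proof:* Define
$$a_g=\frac1{1+\theta g},\qquad P(s,g,x)=(1-x)a_{sg}+xa_s,$$
and
$$\psi(g,x)=-\partial_s\log P(1,g,x)=\frac{(1-x)a_g(1-a_g)+xa_1(1-a_1)}{(1-x)a_g+xa_1}.$$
For $0\le g\le1$,
$$\partial_x\psi=\frac{a_ga_1(a_g-a_1)}{P(1,g,x)^2}\ge0.$$
At $x=1/2$, $\psi$ is a weighted mean of $1-a_g$ and $1-a_1$, with weight at least $1/2$ on the smaller number. Hence
$$0<\psi(g,\tfrac12)\le\frac{\theta(1+g)}2,\qquad \partial_x\psi(g,\tfrac12)=\frac{4\theta(1-g)}{(2+\theta+\theta g)^2}\ge\frac{\theta(1-g)}{(1+\theta)^2}.$$

Put $g(\vartheta)=|2-e^{i\vartheta}|^{-\alpha}\le1$, and let $\Psi(x)$ be the mean of $\psi(g(\vartheta),x)$ over $\vartheta\in[0,2\pi]$. The mean of $g$ is at most that of $(5-4\cos\vartheta)^{-1}$, which is $1/3$. Therefore
$$0<\Psi(\tfrac12)\le\frac{2\theta}3,\qquad \Psi'(\tfrac12)\ge\frac{2\theta}{3(1+\theta)^2}.$$
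Let $\chi=\log Q/\Psi(\frac12)$ and $t=2\chi/\alpha$. The function
$$F(x)=\chi\Psi(x)-\log Q-\operatorname{logit}x$$
vanishes at $1/2$. By (7), $F'(\frac12)\ge(1+\theta)^{-2}\log Q-4>0$. Choose $x_-<\frac12<x_+$ and $\epsilon>0$ with $F(x_-)\le-2\epsilon$ and $F(x_+)\ge2\epsilon$.

Now let $n\to\infty$. All error terms below are uniform in the profile. In each cell, $s_N=1$ and $s_k=(1-h)^\alpha$ for $k<N$. At BS $c$, device $N$ of cell $d$ has gain one. The other devices of cell $d$ have gain
$$\hat g_d=|(2-h)b_d-b_c|^{-\alpha}=g(\vartheta_d)+O(h),\qquad \vartheta_d=\frac{2\pi(d-c)}n.$$
All gains are at least $3^{-\alpha}$, so the argument of $f$ in (1) tends to zero uniformly. By (2) and independence,
$$\log U_k=\log\ell+\sum_{d\ne c}\log P(s_k,\hat g_d,x_d)+o(1).\tag{D.1}$$

The function $\log P$ is smooth on $[\frac12,1]\times[0,2]\times[0,1]$. Taylor's formula gives
$$\log P\big((1-h)^\alpha,\hat g_d,x\big)-\log P(1,\hat g_d,x)=\alpha h\,\psi(g(\vartheta_d),x)+O(h^2).$$
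Consequently,
$$\operatorname{logit}\tilde x_c=-\log Q+\frac12\log\frac{U_1}{U_N}=-\log Q+\frac\chi n\sum_{d\ne c}\psi(g(\vartheta_d),x_d)+o(1).$$
Since $\psi$ is nondecreasing in $x$, we may bound the sum by setting all $x_d=x_\pm$. The resulting Riemann sums converge to $\Psi(x_\pm)$, which proves (a).

Equation (D.1) also gives $\log U_k=\sum_{d\ne c}\log P(1,g(\vartheta_d),x_d)+O(1)$. For $g\le1$, the function $P(1,g,x)$ is nonincreasing in $x$, and strictly decreasing if $g<1$. Thus
$$\frac1n\log\frac{U_k(q^-)}{U_k(q^+)}\ge\frac1{2\pi}\int_0^{2\pi}\log\frac{P(1,g(\vartheta),x_-)}{P(1,g(\vartheta),x_+)}\,d\vartheta-o(1).$$
The integral is positive, which proves (b). ∎

*Step 1: Continuity in the infinite network.* A device $j$ of cell $d$ is at least as close to $b_d$ as to $b_c$. Hence $\|y_j-b_c\|\ge\|b_d-b_c\|/2$, and
$$g_{jc}\le2^\alpha\|b_d-b_c\|^{-\alpha}.\tag{D.2}$$
Since $\alpha>2$, these bounds are almost surely summable over $d$ for every $c$. The product in (1) therefore converges uniformly over the selections $(J_d)$ and is bounded away from zero. Each $U_k$ is thus positive and is a uniform limit of polynomials in finitely many schedules. It follows that $R$ is continuous in the product topology.

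*Step 2: Rings occur with positive probability.* Fix a large $n$. By continuity and compactness, there is $0<\eta<h/4$ such that moving all BSs and devices of the $n$-ring by at most $\eta$ changes each $\log U_k$ by at most $\epsilon/2$, uniformly in the profile. Device $N$ remains the farthest in its cell.

Choose $S_0$ so that $\sum_{\|b_d\|>1}\|b_d\|^{-\alpha}\le S_0$ with positive probability. Choose $0<r\le1/10$ with
$$\theta(2r)^\alpha(\sigma^2+4^\alpha S_0)\le\epsilon/2.$$
Let $\mathcal E_n$ be the event that:

- the bound with $S_0$ holds;
- the unit disc contains exactly $n$ BSs, each with weight vector $p$;
- these BSs and their devices, after scaling by $1/r$, are within $\eta$ of their positions in the $n$-ring.

This event has positive probability. Indeed, in the $n$-ring, the points $\frac\eta2b_c$ and $(2-h)b_c$ are strictly closer to $b_c$ than to any other BS. This persists under sufficiently small displacements of the BSs. After scaling by $r$, it also persists when BSs are added outside the unit disc. The allowed device positions then have positive area in each Voronoi cell, and the cells almost surely have finite area. Finally, the Poisson process inside the disc is independent of the process outside it.

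Scaling does not change the factors $a_{kj}$ within the ring. On $\mathcal E_n$, use (D.2), the bound $a_{kj}\ge e^{-\theta s_kg_{jc}}$, and $\|b_d-b_c\|\ge\|b_d\|/2$ for outside BSs. They show that noise and all outside cells together multiply the argument of $f$ by a factor in $[e^{-\epsilon/2},1]$.

By (2), each $\log U_k$ in the ring is therefore within $\epsilon$ of its value in the exact $n$-ring, whatever the outside schedules are. This changes $\operatorname{logit}\tilde x_c$ by at most $\epsilon$. By Lemma 2(a), both $\mathcal S^-$ and $\mathcal S^+$ remain invariant under $R$.

*Step 3: Construction of the equilibria.* The network is a translation-equivariant function of an independently marked Poisson process. It is therefore ergodic under translation by $(3,0)$. Almost surely, for every large $n$, a translate of $\mathcal E_n$ occurs at some point of $3\mathbb Z\times\{0\}$. Select one ring for each such $n$. These rings are disjoint, because the unit discs are disjoint and $\mathcal E_n$ fixes the number of BSs in its disc.

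Assign a sign to each selected ring. Restrict its schedules to the corresponding set $\mathcal S^\pm$, and leave all other cells unrestricted. The resulting set of profiles is compact, convex, and invariant under the continuous map $R$. By the Schauder–Tychonoff theorem, it contains an equilibrium. Different sign sequences give disjoint sets, so there is a continuum of equilibria.

Let $q^+$ and $q^-$ correspond to the two constant sign sequences. By (3) and Lemma 2(b), every cell $c$ of the selected $n$-ring satisfies
$$\frac{H_c(q^+)}{H_c(q^-)}\ge e^{\mu n-2\epsilon}.$$
Letting $n\to\infty$ completes the proof. ∎
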